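# Tight bounds on learning noisy graph states of large degree with product measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of copies needed to identify an $n$-qubit graph state of a $d$-regular graph, in the worst case, when each qubit is depolarized with probability $p\in(0,3/4)$. Let $\lambda=1-4p/3$, and let $\epsilon\le 1/3$ be the failure probability. When $d\ge C/p^2$ and $n\ge Cd^2$ for an absolute constant $C$, we show that
$$\Theta\big(\lambda^{-2(d+1)}(d^2\log n+d\log(1/\epsilon))\big)$$
copies are necessary and sufficient for product measurements. The converse allows arbitrary single-qubit POVMs, chosen from the outcomes on earlier copies, while nonadaptive $X$ and $Z$ measurements attain it. For fixed $p$, with $d$ and $n/d^2$ large, we show that the factor $\lambda^{-2(d+1)}$ is necessary, up to a polynomial in $d$, for all adaptive single-copy measurements. When $n\ge20d$, even joint measurements need $\Omega(\lambda^{-3d/2}\log(n/d))$ copies.

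## I. Introduction

The cost of learning a quantum state depends on what is promised about the state and on which measurements are available. A general $n$-qubit pure state requires exponentially many copies [1]. A stabilizer state requires only $O(n)$, using either Bell measurements [2] or adaptive entangling measurements on single copies [3]. For graph states of degree $d$, Bell measurements reduce this to $O(d\log n)$ [4].

Ouyang and Tomamichel [5] studied the same task with product measurements, which need no entangling gates. Their algorithm learns a $d$-regular graph state with failure probability $\epsilon$ from $O(d^2\log n+d\log(1/\epsilon))$ noiseless copies. Under depolarizing noise of rate $p$, their bound is multiplied by
$$\lambda^{-2(d+1)}\big(\log(1/\epsilon)+\log(d\log n)\big),\qquad \lambda=1-4p/3 .$$
Their converse for fixed $p$ is $\Omega(d\log n+\log(1/\epsilon))$, so the gap is exponential in $d$. They asked whether their algorithm is optimal for product measurements, whether the factor $d^2$ is needed, and whether adaptivity helps.

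De Francesco [6] recently proved that $\Omega(d^2\log n)$ noiseless copies are needed for nonadaptive Pauli measurements when $d^3\log n\le n$. That work also shows that adaptivity helps on a class of bipartite graphs. It leaves open adaptive learning of general regular graphs, non-Pauli bases, and noise. With local depolarizing noise, Arunachalam, Bravyi, Dutt and Yoder [7] gave a converse exponential in $n$ for unrestricted stabilizer states, and a Bell sampling algorithm for small degree. Leitch, Tirukkovalluri and Ouyang [8] analyzed a product-measurement algorithm for noisy stabilizer codes.

In this paper, we answer the three questions of [5] for noisy graph states of large degree. Let $N_{\rm prod}$, $N_{\rm single}$ and $N_{\rm joint}$ be the worst-case numbers of copies needed with product measurements chosen adaptively between copies, with adaptive single-copy measurements, and with joint measurements. Take $\epsilon\le1/3$. For $d\ge C/p^2$ and $n\ge Cd^2$, Theorem 7 gives
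$$N_{\rm prod}=\Theta\big(\lambda^{-2(d+1)}(d^2\log n+d\log(1/\epsilon))\big),$$
with absolute constants. In this range the extra logarithmic factor in [5] can be removed, and nothing more can be gained beyond a constant.

Entangling gates do not remove the exponential cost. For $d\ge C_p$ and $n\ge C_pd^2$, where $C_p$ depends only on $p$, Theorem 9 gives
$$N_{\rm single}\ge \frac{\lambda^{-2(d+1)}}{C_p\,d^{6}} .$$
For every $d$ and $n\ge20d$, Theorem 10 gives
$$N_{\rm joint}\ge\frac1{16}\Big(\frac{1+\lambda}{2\lambda^2}\Big)^{d}\log\frac nd .$$

For the first two converses we add a random regular graph to a fixed union of cliques. The random edges make products of several stabilizer generators so heavy that noise suppresses them. The cliques prevent a product measurement from testing more than a fraction $O(1/d)$ of the generators at once. This holds even for a measurement designed with full knowledge of the graph, which is why adaptivity does not help. Non-Pauli bases are handled by an inequality valid for every graph state (Lemma 4).

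Several tools come from earlier work. Binary nullity as a bound on the information in a Pauli measurement is used in [6], as is the device of re-pairing blocks of four points in Lemma 8. Comparing an adaptive learner with its run on the maximally mixed state is standard; see [9]. The converse of [7] uses the fragility of GHZ states, and so does Theorem 10.

## II. Preliminaries

Logarithms are natural, and $h$ is the binary entropy function. Let $G_{n,d}$ be the set of $d$-regular graphs on $n$ labelled vertices. We always assume that $nd$ is even, $0<p<3/4$ and $0<\epsilon\le1/3$. We write
$$\lambda=1-4p/3,\qquad \theta=\lambda^{2(d+1)} .$$

Let $g$ be a graph on a set $V$ of $m$ vertices, with neighbor sets $N_g(v)$. The state $|g\rangle$ is stabilized by the operators $W_v=X_v\prod_{u\in N_g(v)}Z_u$. For $S\subseteq V$, write
$$W_S=\prod_{v\in S}W_v=\pm\bigotimes_{i\in V}\sigma_i(S),\qquad \sigma_i(S)\in\{I,X,Y,Z\}.$$
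The letter $\sigma_i(S)$ is $X$ or $Y$ exactly when $i\in S$. It is $Z$ or $Y$ exactly when $i$ has an odd number of neighbors in $S$. Let $w(S)$ be the size of the support of $W_S$, and write $S\sim T$ when $W_S$ and $W_T$ have the same support.

The depolarizing channel is $\mathcal D_p(\tau)=\lambda\tau+(1-\lambda)\mathrm{Tr}(\tau)I/2$. The learner receives copies of
$$\rho_g=\mathcal D_p^{\otimes m}(|g\rangle\langle g|)=2^{-m}\sum_{S\subseteq V}\lambda^{w(S)}W_S. \tag{1}$$

A *single-copy learner* measures the copies one at a time. It chooses each POVM from its private randomness and the outcomes on earlier copies. It is a *product learner* if each POVM is a tensor product of single-qubit POVMs. A *joint learner* applies any POVM to all copies together. POVMs have finitely many outcomes. The numbers $N_{\rm prod}\ge N_{\rm single}\ge N_{\rm joint}$ are the least $N$ for which a learner of that type outputs $g$ from $N$ copies with probability at least $1-\epsilon$, for every $g\in G_{n,d}$.

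If $m$ is even and $m\le n-d-1$, then a converse for $G_{m,d}$ also holds for $G_{n,d}$. Indeed, we can put a fixed $d$-regular graph on the other $n-m$ vertices, and a learner can simulate those qubits.

Refining a POVM cannot hurt a learner, so we take all POVM elements to have rank one. For a measurement on one copy, let $P_g$ and $Q$ be the outcome distributions on $\rho_g$ and on the maximally mixed state. Put $f_g=P_g/Q$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. The form of $\mathcal D_p$ gives $(1-\lambda)^m\le f_g\le2^m$.

Let $\ell=m\log(2/(1-\lambda))$, with $m\ge2$. If $P$ and $P'$ have densities $f$ and $f'$ in this range, their relative entropy satisfies
$$D(P\|P')\le4\|f-f'\|^2+\ell\,\|f-f'\|\sqrt{Q(f'<1/4)}. \tag{2}$$
To see this, write $D(P\|P')=\mathbb E_Q[f\log(f/f')-f+f']$. The integrand is at most $(f-f')^2/f'$, and it is also at most $\ell|f-f'|$. Use the first bound where $f'\ge1/4$, and the second with the Cauchy–Schwarz inequality elsewhere.

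We write $\mathbb P_g$ and $\mathbb Q$ for the corresponding laws of a learner's whole transcript. By the chain rule, the relative entropy between two such laws is the expected sum of the relative entropies for the individual copies. The expectation is taken under the first law.

## III. Learning with noise

### A. Algorithm

We keep the parity tests of [5], with the independent choice of bases used in [6]. We pool all tests of a candidate neighbor set instead of taking a majority vote for each setting.

**Function** PooledTests$(N)$

1. On each of $N$ copies, independently measure each qubit in the $X$ basis with probability $1/(d+1)$, and otherwise in the $Z$ basis.
2. For each copy $t$, vertex $v$ and $d$-set $\alpha\not\ni v$, check whether $v$ was measured in $X$ and all of $\alpha$ in $Z$. If so, let $s_{t,v,\alpha}$ be the product of their $\pm1$ outcomes. Otherwise let $s_{t,v,\alpha}=0$.
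3. For each $v$, output an $\alpha$ that maximizes $\sum_ts_{t,v,\alpha}$.

### B. Analysis

**Theorem 1.** For every $g\in G_{n,d}$, PooledTests finds all neighbor sets with probability at least $1-\epsilon$ if
$$N\ge30\,\theta^{-1}(d+1)\big((d+1)\log n+\log(1/\epsilon)\big).$$

*Proof.* The variable $s_{t,v,\alpha}$ is nonzero with probability
$$q=\tfrac1{d+1}\big(1-\tfrac1{d+1}\big)^d\ge\tfrac1{e(d+1)}.$$
By (1), its mean is $q\sqrt\theta$ if $\alpha=N_g(v)$, and zero otherwise. Its variance is at most $q$. By Bernstein's inequality, the sum over $t$ falls on the wrong side of $Nq\sqrt\theta/2$ with probability at most $\exp(-3Nq\theta/32)$. A union bound over at most $n^{d+1}$ pairs $(v,\alpha)$ gives the result. ∎

## IV. Hard graphs

Let $\delta=10^{-4}$, and fix $\beta\in(0,\delta/3]$ with $h(\beta)\le\delta/16$. Let $C_0$ be a sufficiently large absolute constant, and suppose that $d\ge C_0$. Put
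$$k=\lceil d/100\rceil,\qquad r=d-k+1\ge0.99d .$$
Call $m$ *admissible* if $4k$ divides $m$ and $m\ge C_0d^2$. Admissibility implies $\beta m\ge3d$.

For admissible $m$, fix a graph $K$ on $V$ consisting of $m/k$ disjoint $k$-cliques. Let $\mathcal H$ be the set of graphs in $G_{m,d}$ that contain $K$. Each has the form $g=K\cup R$, where $R$ is $r$-regular and shares no edge with $K$.

We use the pairing model, which places $r$ points at each vertex and pairs all $rm$ points uniformly at random. A pairing is *proper* if it yields a simple graph with no edge of $K$. Conditioned on being proper, it yields a uniform $R$. McKay's enumeration of graphs avoiding a given subgraph [10, Theorem 4.6] gives, in our range of parameters,
$$\Pr[\text{proper}]=\exp\Big(-\frac{r^2-1}4-\frac{r(k-1)}2+O(d^3/m)\Big)\ge e^{-d^2}. \tag{3}$$
Each $R$ comes from $(r!)^m$ of the $(rm-1)!!$ pairings. Hence $|\mathcal H|\ge e^{-d^2}(m/(2er))^{rm/2}$, and so
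$$\log|\mathcal H|\ge\tfrac15md\log m. \tag{4}$$

A *switch* takes two oriented edges $uv$ and $xy$ of $R$ and replaces them by $ux$ and $vy$. It is *valid* if neither $x$ nor $y$ equals $u$ or $v$ or is adjacent to one of them in $g$. A valid switch produces another member of $\mathcal H$. For a given $uv$, at most $4(d+1)r$ of the $rm$ choices of $xy$ are invalid.

**Lemma 2.** Let $g$ be uniform in $\mathcal H$. For every set $F$ of at most $rm/8$ vertex pairs, $\Pr[F\subseteq R]\le(2r/m)^{|F|}$.

*Proof.* Write $F=F'\cup\{uv\}$ with $uv\notin F'$. Every $R\supseteq F$ has at least $rm-2|F'|-4(d+1)r\ge rm/2$ valid switches that remove $uv$ and keep $F'$. Every graph containing $F'$ arises in at most $r^2$ ways, because $x$ and $y$ must be its neighbors of $u$ and $v$. Thus $\Pr[F\subseteq R]\le(2r/m)\Pr[F'\subseteq R]$, and induction gives the result. ∎

For a Pauli basis $b\in\{X,Y,Z\}^V$, define
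$$L_b=\{S:\sigma_i(S)\in\{I,b_i\}\text{ for all }i\},\qquad \nu(g)=\max_b\dim L_b .$$
Here $L_b$ is a vector space over $\mathbb F_2$ under symmetric difference. We call $g\in\mathcal H$ *good* if it has the following three properties.

- **(G1)** If $|S|\le\delta m/d$, then at least $\frac34d|S|$ vertices outside $S$ have exactly one neighbor in $S$.
- **(G2)** If $|S|>\delta m/d$, then $w(S)\ge\beta m$.
- **(G3)** $\nu(g)\le20m/\sqrt d$.

**Lemma 3.** If $d\ge C_0$ and $m$ is admissible, then at least nine tenths of the graphs in $\mathcal H$ are good.

*Proof.* We show that each property fails with probability at most $1/30$.

*Property (G1).* Fix $S$ of size $s\ge1$ with $z=sd/m\le\delta$. Let $B$ be the union of the cliques that meet $S$. Call an edge of $R$ meeting $S$ *wasted* unless it leads to a vertex outside $B$ with exactly one neighbor in $S$.

Edges of $R$ have $rs\ge0.99ds$ ends in $S$. If $S$ violates (G1), the number $t$ of wasted edges therefore lies between $0.12ds$ and $ds$. Each wasted edge joins $S$ to $B$, or to one of at most $t/2$ further vertices. Once those vertices are chosen, there are at most $s(ks+t/2)\le st$ possible edges. By Lemma 2, the probability for a given $t$ is at most
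$$\binom m{\lfloor t/2\rfloor}\binom{st}t\Big(\frac{2d}m\Big)^t\le\Big(\frac{8e^3s^2d^2}{tm}\Big)^{t/2}\le(1400z)^{t/2}.$$
We have $1400z\le1/4$, and there are at most $(ed/z)^s$ sets of size $s$. Summing over $t$ and $S$ bounds the failure probability by
$$2\sum_{s\ge1}\big(1400\,e\,d\cdot4^{1-0.06d}\big)^s\le1/30 .$$

*Property (G2).* A violation gives sets $S$ and $T$, both smaller than $\beta m$, with $|S|>\delta m/d$. Here $T$ is the set of vertices outside $S$ that send an odd number of edges to $S$. There are at most $e^{2h(\beta)m}\le e^{\delta m/8}$ choices of $(S,T)$. Fix one, and work in the pairing model, counting edges with multiplicity.

Expose the partners of the points at $S$ one at a time. At least $rm/2$ partners are always available, so a given vertex is hit with conditional probability at most $2/m$. Let $t=\lfloor\delta m/2\rfloor\le r|S|$, and pause when $t$ or $t-1$ points at $S$ remain unpaired. The outside vertices that the remaining exposures hit an odd number of times must now form a prescribed set $T'$. This is impossible unless $|T'|\le t$.

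Call a remaining exposure *fresh* if it hits a vertex outside $S\cup T'$ that has not been hit since the pause. Each fresh exposure must be followed by another at the same vertex. There are between $(t-1)/2$ and $t$ remaining exposures, so at least $t/5$ of them must fail to be fresh. Each fails with conditional probability at most $2(\beta m+2t)/m\le4\delta$. The probability for $(S,T)$ is therefore at most
$$2^t(4\delta)^{t/5}\le2^{-t}\le e^{-\delta m/4}.$$
By (3), property (G2) fails with probability at most $e^{d^2-\delta m/8}\le1/30$.

*Property (G3).* Let $\kappa=\lceil20m/\sqrt d\rceil$. The space $L_b$ is the kernel of a symmetric binary matrix $M$. This is the adjacency matrix of $g$ restricted to $\{i:b_i\ne Z\}$, with a diagonal $1$ wherever $b_i=Y$.

Suppose that $\dim L_b\ge\kappa$. Let $J$ index a basis of the rows of $M$, and let $U$ consist of $\kappa$ other indices. Since $M$ is symmetric, $M_{JJ}$ is invertible and
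$$M_{UU}=M_{UJ}M_{JJ}^{-1}M_{JU}.$$
Thus the edges inside $U$ are determined by $(U,J,b|_J)$ and the edges not inside $U$. There are at most $4^m$ choices of $(U,J,b|_J)$. Fix one, and let $t$ be the number of pairs with both points at $U$ in the pairing model.

Condition on all other pairs. The remaining $2t$ points are paired uniformly. They form a prescribed simple graph with probability at most $r^{2t}/t!\le(er^2/t)^t$, which is at most $e^{-4m}$ when $t\ge m$.

To bound $\Pr[t<m]$, expose $\lfloor\kappa r/4\rfloor$ pairs, each starting from an unpaired point at $U$. Each stays inside $U$ with conditional probability at least $\kappa/(2m)$. So $t$ dominates a binomial variable of mean at least $40m$, and Chernoff's bound gives $\Pr[t<m]\le e^{-5m}$.

By (3), property (G3) fails with probability at most $2e^{d^2}4^me^{-4m}\le1/30$. ∎

## V. Converse bound for product measurements

A rank-one POVM on qubit $i$ has elements of the form
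$$q_i\cdot\big(I+a_i(X)X+a_i(Y)Y+a_i(Z)Z\big),$$
where the weight $q_i$ and the unit vector $a_i\in\mathbb R^3$ depend on the outcome. For a product measurement, the vectors $a_i$ are independent and have mean zero under $Q$. Put $a_i(I)=1$ and $a(S)=\prod_ia_i(\sigma_i(S))$. By (1),
$$f_g=\sum_Sf_{g,S},\qquad f_{g,S}=\pm\lambda^{w(S)}a(S).$$
Terms with different supports are orthogonal. For any family $\mathcal F$ of sets, it follows that
$$\Big\|\sum_{S\in\mathcal F}f_{g,S}\Big\|^2\le\mathbb E_Q\sum_{S,T\in\mathcal F,\ S\sim T}\lambda^{2w(S)}|a(S)a(T)|. \tag{5}$$

For Pauli measurements, only the terms with $S=T$ survive. The next lemma controls the other terms in arbitrary bases.

**Lemma 4.** For every graph $g$ and all unit vectors $a_i$,
$$\sum_{S\sim T}|a(S)a(T)|\le4^{\nu(g)} .$$

*Proof.* Fix $\Delta=S\triangle T$, and let $U$ be the support of $W_\Delta$. If $i\in U$, then $S\sim T$ forces $\sigma_i(S)$ and $\sigma_i(T)$ to be the two nonidentity letters other than $\sigma_i(\Delta)$. Qubit $i$ then contributes the factor $c_i(\sigma_i(\Delta))$, where $c_i(X)=|a_i(Y)a_i(Z)|$, and $c_i(Y)$ and $c_i(Z)$ are defined cyclically. If $i\notin U$, it contributes $a_i(\sigma_i(S))^2$.

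Set $b_i=\sigma_i(\Delta)$ for $i\in U$. For $i\notin U$, draw $b_i$ independently with probability $a_i(b_i)^2$. Then
$$\prod_{i\notin U}a_i(\sigma_i(S))^2=\Pr\big[\sigma_i(S)\in\{I,b_i\}\text{ for all }i\notin U\big].$$
For fixed $b$, consider the sets $S$ that satisfy this event and have $S\sim S\triangle\Delta$. Any two of them differ by an element of $L_b$, so there are at most $2^{\nu(g)}$. With $c_i(I)=1$, the sum in the lemma is therefore at most
$$2^{\nu(g)}\sum_\Delta\prod_ic_i(\sigma_i(\Delta)).$$

Since $a_i$ is a unit vector, $c_i(X)+c_i(Y)+c_i(Z)\le1$. Increase these three numbers to a probability distribution, and draw a new basis $b$ from the product of these distributions. The last sum is then at most $\mathbb E|L_b|\le2^{\nu(g)}$. ∎

For the rest of this section, assume that $d\ge C/p^2$, where the absolute constant $C$ is large compared with $C_0$. Then $\lambda\le e^{-p}\le e^{-\sqrt{C/d}}$, which gives
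$$4^{20m/\sqrt d}\le\lambda^{-\beta m},\qquad\lambda^{d/2}\le e^{-\sqrt d}. \tag{6}$$
The second inequality lets $\lambda^{d/2}$ absorb each fixed polynomial in $d$ that appears below. For a good graph, the first inequality, Lemma 4 and (G3) give
$$\sum_{S\sim T,\ w(S)\ge\beta m}\lambda^{2w(S)}|a(S)a(T)|\le\lambda^{\beta m}\le\lambda^{3d}. \tag{7}$$

The cliques enter through the quantities
$$\pi_v=a_v(X)^2\prod_{u\in N_K(v)}a_u(Z)^2 ,$$
which do not depend on $g$. Every $g\in\mathcal H$ satisfies $a(\{v\})^2\le\pi_v$. If each $b_i$ is drawn with probability $a_i(b_i)^2$, then $\pi_v$ is the probability that $v$ receives $X$ and the rest of its clique receives $Z$. Within a clique these events are disjoint, so
$$\sum_v\pi_v\le m/k\le100m/d. \tag{8}$$

**Lemma 5.** Let $d\ge C/p^2$ and let $m$ be admissible. For every good $g$ and every product measurement,
$$D(P_g\|Q)\le102\,\theta m/d .$$

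*Proof.* Jensen's inequality gives $D(P_g\|Q)\le\log\|f_g\|^2$. We bound the sum in (5) for each fixed choice of the $a_i$. By (7), it remains to treat pairs $S\sim T$ with $w(S)<\beta m$. For these, (G2) and then (G1) give $|S|,|T|\le4\beta m/(3d)$. Hence $|S\cup T|\le\delta m/d$.

Link two vertices when their distance in $g$ is at most two, and split $S\cup T$ into linked components. Different components have disjoint closed neighborhoods. The restrictions of $S$ and $T$ to each component thus still have equal supports, and the summand $\lambda^{2w(S)}|a(S)a(T)|$ factorizes over the components. The total is therefore at most $e^\Sigma$, where $\Sigma$ sums over the pairs $S\sim T$ whose union is a single component of size at most $\delta m/d$.

If $|S\cup T|=1$, then $S=T=\{v\}$. By (8), these pairs contribute at most $100\theta m/d$ to $\Sigma$.

Now let $|S\cup T|=j\ge2$. An outside vertex with exactly one neighbor in $S\cup T$ lies in the support of $W_S$ or of $W_T$, and these supports coincide. So (G1) gives $w(S)\ge\frac34dj$. The link graph has degree at most $d^2$, and hence at most $m(ed^2)^j$ connected sets of size $j$ [11, Lemma 2.1]. Each is the union of at most $3^j$ pairs. By (6), these pairs contribute at most
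$$m\sum_{j\ge2}\big(3ed^2\lambda^{3d/2}\big)^j\le18e^2md^4\lambda^{3d}\le\theta m/d .$$

Altogether, $\|f_g\|^2\le e^{101\theta m/d}+\lambda^{3d}\le e^{102\theta m/d}$. ∎

For the dependence on $\epsilon$, we compare two graphs that differ by one switch.

**Lemma 6.** Let $d\ge C/p^2$, and let $m\le2C_0d^2$ be admissible. Suppose that good graphs $g$ and $g'$ differ by a switch on a set $A$ of four vertices. Then every product measurement satisfies
$$D(P_g\|P_{g'})\le160\,\theta\sum_{v\in A}\mathbb E_Q\pi_v+\theta/d .$$

*Proof.* Write $f_g=1+\sum_vf_{g,\{v\}}+f_g^*$. By (G2) and (G1), the terms of $f_g^*$ with $w(S)<\beta m$ have total absolute value at most
$$\sum_{j\ge2}(m\lambda^{3d/4})^j\le2m^2\lambda^{3d/2}. \tag{9}$$
By (5) and (7), the sum of its other terms has norm at most $\lambda^{3d/2}$. Hence $\|f_g^*\|\le\xi:=3m^2\lambda^{3d/2}$, and the same holds for $g'$.

The generators of $g$ and $g'$ agree outside $A$. Therefore
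$$\|f_g-f_{g'}\|^2\le\Big(2\sum_{v\in A}\sqrt{\theta\,\mathbb E_Q\pi_v}+2\xi\Big)^2\le32\theta\sum_{v\in A}\mathbb E_Q\pi_v+8\xi^2 .$$
Also $\sum_v|f_{g',\{v\}}|\le m\sqrt\theta\le1/4$, so Markov's inequality gives $Q(f_{g'}<1/4)\le4\xi^2$. Substituting into (2) yields
$$D(P_g\|P_{g'})\le5\|f_g-f_{g'}\|^2+\ell^2\xi^2\le160\theta\sum_{v\in A}\mathbb E_Q\pi_v+(40+\ell^2)\xi^2 .$$
Finally, $\ell\le m\log(2\sqrt d)$ and $\xi^2=9m^4\lambda^{d-2}\theta$. By (6), the last term is at most $\theta/d$. ∎

**Theorem 7.** There is an absolute constant $C$ with the following property. If $0<p<3/4$, $d\ge C/p^2$, $n\ge Cd^2$ and $0<\epsilon\le1/3$, then
$$N_{\rm prod}=\Theta\Big(\frac{d^2\log n+d\log(1/\epsilon)}{(1-4p/3)^{2(d+1)}}\Big),$$
where the implied constants are absolute.

*Proof.* Theorem 1 gives the upper bound. We prove the two terms of the lower bound separately.

For the first term, take the largest admissible $m\le n-d-1$, so that $m\ge n/2$. Let $g$ be a uniform good graph. The mutual information between $g$ and the transcript is at most $\mathbb E_gD(\mathbb P_g\|\mathbb Q)$. Lemma 5 holds for every product measurement, so the chain rule bounds this by $102N\theta m/d$. By Fano's inequality, (4) and Lemma 3, the mutual information is at least
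$$\tfrac23\log(0.9|\mathcal H|)-\log2\ge\tfrac18md\log m .$$
Hence $N\ge d^2\log m/(816\,\theta)$.

For the second term, take the smallest admissible $m$. Choose $g\in\mathcal H$ and two oriented edges of $R$ uniformly. The switch is invalid with probability at most $1/10$, and $g$ is bad with probability at most $1/10$. The map $(g,uv,xy)\mapsto(g',ux,vy)$ is injective on valid switches. So the probability of a valid switch with a bad result $g'$ is also at most $1/10$. We can therefore fix a good $g$ for which at least half of all switches are valid and produce a good graph.

Choose one of these switches uniformly. Before this conditioning, each of its four vertices is uniform in $V$. Hence $\Pr[v\in A]\le8/m$ for every $v$. Under $\mathbb P_g$, the learner's measurements are independent of the switch. Lemma 6, (8) and the chain rule now give
$$\mathbb E_{g'}D(\mathbb P_g\|\mathbb P_{g'})\le N\Big(160\theta\cdot\frac8m\cdot\frac{100m}d+\frac\theta d\Big)=O(N\theta/d).$$
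The learner outputs $g$ with probability at least $1-\epsilon$ under $\mathbb P_g$, and at most $\epsilon$ under $\mathbb P_{g'}$. By data processing,
$$D(\mathbb P_g\|\mathbb P_{g'})\ge(1-2\epsilon)\log\frac{1-\epsilon}\epsilon\ge\tfrac15\log\frac1\epsilon$$
for every $g'$. Hence $N=\Omega(\theta^{-1}d\log(1/\epsilon))$. ∎

## VI. Converse bounds for entangled measurements

### A. Single-copy measurements

An entangled measurement designed for $g$ can test all generators at once, so the argument of Lemma 5 no longer applies. We instead average over $g$. For a rank-one POVM element proportional to $|\psi\rangle\langle\psi|$, with $\psi$ a unit vector, the density is $f_g(\psi)=2^m\langle\psi|\rho_g|\psi\rangle$.

**Lemma 8.** For each $p\in(0,3/4)$ there is $C'\ge C_0$ such that the following holds for all $d$ sufficiently large in terms of $p$. Let $m\in[C'd^2,2C'd^2]$ be admissible, and let $g$ be a uniform good graph. Then every unit vector $\psi$ satisfies
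$$\mathbb E_g(f_g(\psi)-1)^2\le9m^2\theta .$$

*Proof.* Choose $\gamma\in(0,1/2)$, then $\eta\in(0,\gamma/16]$, and then $C'\ge C_0$, so that
$$e^{h(\gamma)}\le\lambda^{-\beta/2},\qquad e^{h(16\eta)}4^{16\eta}\le\lambda^{-\gamma},\qquad\lambda^{\gamma C'}\le e^{-2}.$$
Call a set, or its indicator vector, *balanced* if its size lies in $[\gamma m,(1-\gamma)m]$. By (1),
$$f_g(\psi)-1=\sum_{S\ne\emptyset}\lambda^{w(S)}\langle\psi|W_S|\psi\rangle .$$
Use (G1) as in (9) for sets with $2\le|S|\le\delta m/d$, and (G2) for larger sets. The unbalanced terms then have total absolute value at most
$$m\sqrt\theta+2m^2\lambda^{3d/2}+2e^{h(\gamma)m}\lambda^{\beta m}\le2m\sqrt\theta .$$
Let $B_g$ be the sum of the balanced terms. It suffices to prove that $\mathbb E_g|B_g|^2\le\theta$.

For $x\in\mathbb F_2^V$, let $e_g(x)$ count the edges inside the support of $x$. The matrix $\sum_SW_S=2^m|g\rangle\langle g|$ has entries $(-1)^{e_g(x)+e_g(y)}$, and $W_S$ occupies the entries with $x+y=1_S$. Thus, with $\tau=\mathcal D_p^{\otimes m}(|\psi\rangle\langle\psi|)$,
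$$B_g=\sum_{x+y\text{ balanced}}\tau_{xy}(-1)^{e_g(x)+e_g(y)} .$$
These entries of $\tau$ come from Pauli operators of weight at least $\gamma m$. Their squared moduli therefore sum to at most $\lambda^{2\gamma m}$.

The last formula defines $B_g$ for any pairing, if loops and repeated edges are counted. Given $x,y,x',y'$, color vertex $v$ and its points by $c_v=(x_v,y_v,x'_v,y'_v)\in\mathbb F_2^4$. In the pairing model, put
$$\Phi(x,y,x',y')=\mathbb E\prod_{\text{pairs }uv}(-1)^{c_u\cdot c_v}.$$
Expand the square and use $2|\tau_{xy}\tau_{x'y'}|\le|\tau_{xy}|^2+|\tau_{x'y'}|^2$. The edges of $K$ only contribute fixed signs, so
$$\mathbb E|B_g|^2\le\lambda^{2\gamma m}\max_{x+y\text{ balanced}}\ \sum_{x',y'}|\Phi(x,y,x',y')|. \tag{10}$$
Fix $x$ and $y$, and call a color *popular* if at least $\eta m$ vertices have it. We split the choices of $(x',y')$ into two cases.

First suppose that some popular colors $c^1,c^2,c^3,c^4$, not necessarily distinct, satisfy $(c^1+c^4)\cdot(c^2+c^3)=1$. Generate the pairing by ordering the points randomly, cutting them into blocks of four, and pairing each block in one of three ways at random. In a block with these colors, the pairings $\{12,34\}$ and $\{13,24\}$ have opposite signs. Such a block thus has average sign $\pm1/3$. Each of the first $\lfloor\eta rm/8\rfloor$ blocks has these colors with conditional probability at least $(\eta/2)^4$. For large $d$, it follows that
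$$|\Phi|\le(1-\eta^4/24)^{\lfloor\eta rm/8\rfloor}\le4^{-m}.$$
These choices contribute at most $1$ to the sum in (10).

Otherwise, all differences of popular colors are orthogonal to one another and to themselves. In particular, they have even weight. Fewer than $16\eta m\le\gamma m$ vertices have unpopular colors. Since $x+y$ is balanced, some difference $z$ of popular colors has $z_1+z_2=1$, and hence $z_3+z_4=1$.

If two distinct popular colors agreed in their first two coordinates, their difference would be $(0,0,1,1)$. This is not orthogonal to $z$. So $(x'_v,y'_v)$ is a function of $(x_v,y_v)$, except at fewer than $16\eta m$ vertices. The number of such $(x',y')$ is at most
$$4^4e^{h(16\eta)m}4^{16\eta m}\le256\lambda^{-\gamma m}.$$

Hence (10) is at most $257\lambda^{\gamma m}\le257e^{-2d^2}$. By (3) and Lemma 3, a pairing is proper and gives a good graph with probability at least $e^{-d^2}/2$. For a uniform good graph we obtain $\mathbb E_g|B_g|^2\le514e^{-d^2}\le\theta$. ∎

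**Theorem 9.** For every $p\in(0,3/4)$ there is $C_p$ such that, if $d\ge C_p$, $n\ge C_pd^2$ and $\epsilon\le1/3$, then
$$N_{\rm single}\ge\frac{(1-4p/3)^{-2(d+1)}}{C_p\,d^6}.$$

*Proof.* Take $m$ and $g$ as in Lemma 8. Markov's inequality gives $Q(f_g<1/4)\le4\|1-f_g\|^2$, so (2) implies
$$D(Q\|P_g)\le(4+2\ell)\|1-f_g\|^2 .$$
Under $\mathbb Q$, the learner's measurements are independent of $g$. The chain rule and Lemma 8 then give
$$\mathbb E_gD(\mathbb Q\|\mathbb P_g)\le9(4+2\ell)m^2\theta N=O_p(d^6\theta N).$$
Averaged over $g$, the learner outputs $g$ with probability at least $2/3$ under $\mathbb P_g$, and at most $1/6$ under $\mathbb Q$. By Pinsker's and Jensen's inequalities, the left side is at least $1/2$. ∎

### B. Joint measurements

**Theorem 10.** If $0<p<3/4$, $d\ge1$, $n\ge20d$ and $\epsilon\le1/3$, then
$$N_{\rm joint}\ge\frac1{16}\Big(\frac{1+\lambda}{2\lambda^2}\Big)^d\log\frac nd\ \ge\ \frac1{16}\lambda^{-3d/2}\log\frac nd .$$

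*Proof.* Let $s=\lfloor(n-d-1)/(2d)\rfloor$, so that $s\ge9$ and $s\ge\sqrt{n/d}$. Fix $s$ left blocks and $s$ right blocks, each with $d$ vertices. Match the left blocks to the right blocks by a uniformly random permutation, and join matched blocks completely. The result is a disjoint union of copies of $K_{d,d}$.

Encode one qubit in each block by $|\bar0\rangle=|+\rangle^{\otimes d}$ and $|\bar1\rangle=|-\rangle^{\otimes d}$. The graph state of $K_{d,d}$ is
$$\tfrac12\sum_{a,b\in\{0,1\}}(-1)^{ab}|\bar a\rangle|\bar b\rangle,$$
which is the encoded graph state of a single edge.

Put $u=((1+\lambda)/2)^d$. Encoding followed by noise maps $|0\rangle\langle1|$ to $\lambda^d|\bar0\rangle\langle\bar1|$. It maps $|a\rangle\langle a|$ to a state $\tau_a\ge u|\bar a\rangle\langle\bar a|$.

Compare this with a qubit channel that multiplies the off-diagonal entries by a random number $z$ and announces $z$. Here $z=\lambda^d/u\le1$ with probability $u$, and $z=0$ otherwise. From its output we can reproduce the noisy block. If $z\ne0$, we encode the qubit. If $z=0$, we measure $a$ and prepare $(\tau_a-u|\bar a\rangle\langle\bar a|)/(1-u)$. We may therefore give the learner the outputs of these qubit channels instead.

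Given the announcements, a matched pair is in the state
$$\tfrac14(I+z_1X\otimes Z)(I+z_2Z\otimes X).$$
Its relative entropy to $I/4$ is at most $\log((1+z_1^2)(1+z_2^2))\le z_1^2+z_2^2$, and the latter has mean $2\lambda^{2d}/u$. The announcements are independent of the permutation. So the Holevo information of $N$ copies is at most $2sN\lambda^{2d}/u$. By Holevo's bound and Fano's inequality,
$$2sN\lambda^{2d}/u\ge\tfrac23\log s!-\log2\ge\tfrac14s\log s .$$
This proves the first inequality. The second follows from $1+\lambda\ge2\sqrt\lambda$. ∎

## VII. Discussions

When $d\ge C/p^2$ and $n\ge Cd^2$, pooled parity tests are optimal among product learners, up to an absolute constant. For fixed $p$, Theorems 1 and 9 also determine the exponent for all single-copy learners. We have $\log N_{\rm single}=(2+o(1))\,d\log(1/\lambda)$ as $d\to\infty$, provided that $\epsilon$ is fixed, $n\ge C_pd^2$ and $\log\log n=o(d)$.

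Our converses concern the worst case over $G_{n,d}$, and Theorem 7 does not cover noise rates below order $d^{-1/2}$, including the noiseless case. It also requires all bases for one copy to be chosen before that copy is measured. Feed-forward within a copy is covered by Theorem 9, which gives the right exponential factor but not the factor $d^2\log n$. For joint measurements, the worst-case base of the exponential lies between $(1+\lambda)/(2\lambda^2)$ and $1/\lambda^2$, and we do not know its value.
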